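# Tight Approximability of Last-stretch Drone Delivery along a Winding Carrier Route

Claude

*Autonomous unpublished manuscript*

**Abstract:** A truck follows a fixed route while a drone delivers parcels from it to $n$ customers, one parcel per flight. The goal is to minimize the drone's total travel time. Othman, Shurbevski, Karuno and Nagamochi introduced four models of this problem. They gave 2-approximation algorithms for metric instances in which the route is a shortest path between its ends. We determine what can be achieved in metric instances without this restriction. Unless P = NP, none of the four models can be approximated in polynomial time within a factor $n^{1/2-\varepsilon}$, even if all points lie on the real line. The exponent is optimal: in every metric we obtain ratio $4\sqrt n+4$ when the truck may wait, and $O(\sqrt{n\log n})$ when it may not. If the route is at most $\lambda$ times as long as the distance between its ends, for a fixed $\lambda>1$, then the threshold is exactly $\lambda$. That is, for every fixed $\varepsilon>0$, ratio $\lambda+\varepsilon$ is attainable in polynomial time, and ratio $\lambda-\varepsilon$ is not unless P = NP.

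**Keywords:** vehicle routing, drone delivery, inapproximability, approximation algorithm

## 1. Introduction

A drone flies directly to a customer but carries little, whereas a truck carries much but is bound to the streets. Routing the two together has been studied by Murray and Chu [10], Agatz et al. [1], and Mathew et al. [8], among many others.

Othman, Shurbevski, Karuno and Nagamochi [11] considered the scenario in which the truck's route is given as a sequence $r_1,\dots,r_m$ of rendezvous points, and the drone makes all $n$ deliveries. They defined four models, the ALSDP, the NW-ALSDP, the LSDP and the NW-LSDP, which differ in whether the truck may wait and whether the drone may ride on it. They proved these NP-hard, gave 2-approximation algorithms, and asked whether the ratio can be improved.

Their guarantee needs the triangle inequality and one further condition: the route must be a *line*. If $L$ is the length of the route and $D$ the distance between its ends, this condition says that $L=D$. In the Euclidean plane, a single turn violates it. Without the condition, their analysis gives a solution of weight at most $\mathrm{OPT}+L$, and hence ratio $\lambda+1$ when $L\le\lambda D$. We are not aware of a better guarantee for such routes, or of an inapproximability bound for the metric case.

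Other work on fixed routes has different objectives. Boysen et al. [4] minimize the makespan of a synchronized schedule. Krizanc et al. [7] maximize the number of deliveries from a truck that moves at constant speed on a straight street, and prove strong NP-hardness and a 2-approximation. For a model in which the truck's route is also to be chosen, Morandi et al. [9] rule out constant ratios by a reduction from Set Cover.

We prove the following for metric instances of each of the four models. Here $\varepsilon>0$ and $\lambda>1$ are arbitrary constants.

| Routes | Impossible unless P = NP, even on the real line | Attainable in polynomial time in every metric |
|---|---|---|
| arbitrary | $n^{1/2-\varepsilon}$ (Theorem 1) | $4\sqrt n+4$ with waiting (Theorem 4); $O(\sqrt{n\log n})$ without (Theorem 5) |
| $L\le\lambda D$ | $\lambda-\varepsilon$ (Theorem 2) | $\lambda+\varepsilon$ (Corollary 1) |

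Thus the line condition cannot be dropped from the results of [11], even for a truck that drives back and forth on one street. The upper bound $\lambda+\varepsilon$ also holds in the boundary case $\lambda=1$, which is the setting of [11].

We use several known ideas. The reduction starts from a theorem of Holmerin [6] on hypergraph coloring. The algorithm for $L\le\lambda D$ uses the matching argument of [11] as a subroutine. It sweeps the points by distance from the start and treats levels crossed many times separately, an idea of Blum et al. [3] for minimum-excess paths. The algorithms for arbitrary routes use the clustering of Gonzalez [5]. The rounding for the no-wait models adapts the interval halving of Alon and Graur [2] for necklace splitting.

Section 2 fixes the models, and Section 3 proves the lower bounds. Sections 4 and 5 give the matching algorithms, and Section 6 concludes.

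## 2. Preliminaries

### 2.1 Notation

A *metric instance* consists of a set $R=\{r_1\prec\dots\prec r_m\}$ of rendezvous points, a disjoint set $C$ of $n\ge1$ customers, and nonnegative rational distances $w(uv)$ on $R\cup C$. The distances are symmetric and satisfy the triangle inequality. Distinct vertices may share a location, and the drone can fly between any rendezvous point and any customer. All instances in this paper are metric. An instance is *on the real line* if its vertices have real coordinates and $w$ is their absolute difference.

We write
$$L=\sum_{1\le i<m}w(r_ir_{i+1}),\qquad D=w(r_1r_m).$$
The route has *detour at most $\lambda$* if $L\le\lambda D$. By the triangle inequality, $L=D$ holds exactly when $w(uq)=w(uv)+w(vq)$ for all $u\prec v\prec q$ in $R$. This is the line condition of [11].

### 2.2 Problem Models

An *alternating path* is a sequence
$$u_0,c_1,u_1,c_2,\dots,c_n,u_n$$
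in which $c_1,\dots,c_n$ is an ordering of $C$ and $r_1=u_0\preccurlyeq u_1\preccurlyeq\dots\preccurlyeq u_n=r_m$. The feasible solutions of the four models are as follows.

- **ALSDP** (Alternating Last-Stretch Delivery Problem): all alternating paths.
- **LSDP:** as in the ALSDP, but the path may also use edges from $r_i$ to $r_{i+1}$, on which the drone rides the truck.
- **NW-ALSDP** and **NW-LSDP** (the no-wait models): the feasible paths of the ALSDP and the LSDP, respectively, that repeat no rendezvous point. Here we assume $m>n$.

The objective is to minimize the weight $w(P)$, the sum of the distances between consecutive vertices of the path $P$. As in [11], this counts the drone's travel and not any time it spends waiting for the truck. We denote the optimum by $\mathrm{OPT}$. Any two vertices of an optimal path are at distance at most $\mathrm{OPT}$. In particular, $D\le \mathrm{OPT}$.

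**Lemma 1**
(i) A feasible path of the LSDP (resp., NW-LSDP) can be turned into a feasible path of the ALSDP (resp., NW-ALSDP) of no larger weight.
(ii) An ALSDP instance can be transformed in polynomial time into an NW-ALSDP instance with the same $n$, $L$ and $D$, so that solutions transfer in both directions with the same weight.

*Proof.* Part (i) is the shortcutting of [11, Lemma 5]. From each maximal run of rendezvous points in the path, keep one point, choosing $r_1$ in the first run and $r_m$ in the last.

For (ii), replace each rendezvous point by consecutive copies numbered $0,\dots,n$ at the same location. An alternating path becomes simple if $u_i$ is replaced by its copy number $i$. Conversely, identify the copies. □

By (i), riding does not change the optimum, so it suffices to consider alternating paths.

## 3. Inapproximability

A set of vertices of a hypergraph is *independent* if it contains no edge. A hypergraph is *2-colorable* if its vertices can be split into two independent sets. We use the following result.

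**Proposition 1** (Holmerin [6]; see also Saket [12]) For every fixed $\delta>0$, given a 4-uniform hypergraph with $p$ vertices, it is NP-hard to distinguish between the following cases.

- *Yes:* the hypergraph is 2-colorable.
- *No:* every independent set has at most $\delta p$ vertices.

Our instances have two districts, far apart on one street, and the truck shuttles between them. The route interleaves $N$ copies of the hypergraph. A 2-coloring serves all copies at once, so the drone rarely changes districts. In the No case, the drone must pay for almost every copy separately.

### 3.1 The Construction

Let $H$ have vertices $1,\dots,p$ and edges $e_1,\dots,e_q$, where $q\ge1$. Choose integers $s\ge4$ and $N\ge1$ and a rational $D\ge0$. Put
$$\delta=1/s,\quad B=N(q+1),\quad \Gamma=2sB,\quad \mu=sp\Gamma,\quad Z=2pN\Gamma .$$

*Sites.* For $j=1,\dots,N$ and $a=0,\dots,q$, define the integer points
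$$x^0(j,a)=(j-1)(q+1)+a,\qquad x^1(j,a)=B+\Gamma+x^0(j,a).$$
We call $[0,B]$ *district 0* and $[B+\Gamma,2B+\Gamma]$ *district 1*. The site $x^\sigma(j,a)$ lies in district $\sigma$, and all sites are distinct.

*Customers.* Place $\mu$ customers at every site $x^\sigma(j,a)$ with $a\ge1$. Then
$$n=2Nq\mu=AN^2,\qquad\text{where } A=4s^2pq(q+1). \tag{1}$$

*Route.* Place $r_1$ at $0$. It is followed by *rounds* $(v,j)$, for $1\le v\le p$ and $1\le j\le N$, in lexicographic order. Let $I_v=\{0\}\cup\{a\mid v\in e_a\}$. In round $(v,j)$, the truck first stops at the sites $x^0(j,a)$, $a\in I_v$, from left to right. It then stops at the sites $x^1(j,a)$, $a\in I_v$, from left to right. Each *stop* consists of $\mu$ new consecutive rendezvous points at that site. After the last round, place $r_m$ at $-D$.

Every site with customers has a stop, so $m>n$. In each round the truck moves monotonically to the right within $[0,2B+\Gamma]$, and afterwards it returns to the left. Since $2B=\delta\Gamma$, we get
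$$L\le D+2pN(\Gamma+2B)=D+(1+\delta)Z. \tag{2}$$

**Lemma 2** In the Yes case, the NW-ALSDP has a feasible path of weight at most $D+2Z/N$.

*Proof.* Color the vertices of $H$ with $0$ and $1$ so that every edge contains both colors. For each site $x^\sigma(j,a)$ with $a\ge1$, pick a vertex $v\in e_a$ of color $\sigma$, and select the stop at this site in round $(v,j)$.

Let $u_1\prec\dots\prec u_n$ be the rendezvous points of the selected stops. Number the customers so that $c_i$ has the same location as $u_i$. The path
$$r_1,c_1,u_1,c_2,\dots,u_{n-1},c_n,r_m$$
is feasible, and its weight is the length of the walk $r_1,u_1,\dots,u_n,r_m$.

For a fixed $v$, the stops selected in rounds $(v,1),\dots,(v,N)$ lie in one district and appear from left to right. Reaching the first of them costs at most $\Gamma+2B$, and visiting the rest costs at most $B$. The final move to $r_m$ costs at most $\Gamma+2B+D$. As $3B\le\Gamma$, the total is at most
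$$D+(p+1)(\Gamma+3B)\le D+4p\Gamma=D+2Z/N. \qquad\square$$

**Lemma 3** In the No case, every alternating path $P$ has weight at least $D+(1-3\delta)Z$.

*Proof.* All customers have positive coordinates, so moving $r_m$ from $-D$ to $0$ decreases $w(P)$ by at least $D$. We may therefore assume $D=0$.

Call an index $j$ *bad* if, for some $\sigma$ and some $a\ge1$, no rendezvous point of $P$ is located at $x^\sigma(j,a)$. All coordinates are integers, so each of the $\mu$ customers at such a site contributes at least $2$ to $w(P)$. If at least $\delta N$ indices are bad, then $w(P)\ge2\mu\delta N=Z$, and we are done.

Otherwise, at least $(1-\delta)N$ indices are not bad. Fix such an index $j$. For $\sigma\in\{0,1\}$, let $T^\sigma$ be the set of vertices $v$ for which $P$ uses a rendezvous point of round $(v,j)$ in district $\sigma$. For $a\ge1$, the site $x^\sigma(j,a)$ has stops only in rounds $(v,j)$ with $v\in e_a$. Hence $T^\sigma$ meets every edge, and its complement is independent. It follows that $|T^0\cap T^1|\ge(1-2\delta)p$.

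Thus in at least $(1-\delta)(1-2\delta)pN\ge(1-3\delta)pN$ rounds, $P$ uses points in both districts. Since $P$ respects the order of the route, it crosses from district 0 to district 1 in each such round. It crosses back before the next such round, or before it ends at $0$. Each crossing costs at least $\Gamma$, so
$$w(P)\ge2\Gamma(1-3\delta)pN=(1-3\delta)Z. \qquad\square$$

The path of Lemma 2 is feasible in all four models. By Lemma 1(i), the bound of Lemma 3 also holds in all four.

### 3.2 The Lower Bounds

In the constructed instances, every customer can be served at a stop at its own location, so a path of weight at most $L$ is easy to find. The next theorem shows that it is hard to save a fixed fraction of $L$, even when the optimum is far smaller.

**Theorem 1** Fix $\varepsilon\in(0,1/2)$ and any of the four models. Unless P = NP, no polynomial-time algorithm returns, for every instance on the real line, a feasible path of weight at most
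$$n^{1/2-\varepsilon}\,\mathrm{OPT}+(1-\varepsilon)L .$$
In particular, approximation within a factor $n^{1/2-\varepsilon}$ is NP-hard.

*Proof.* Choose a constant $s>5/\varepsilon$, and take $D=0$ and $N=(2sA)^{\lceil1/(2\varepsilon)\rceil}$. The construction takes polynomial time. By Eq. (1) and $N^{2\varepsilon}\ge2sA$, we have
$$n^{1/2-\varepsilon}\le AN^{1-2\varepsilon}\le\delta N/2 .$$
In the Yes case, Lemma 2 and Eq. (2) show that the algorithm would return a path of weight at most
$$\delta Z+(1-\varepsilon)(1+\delta)Z\le(1-\varepsilon+2\delta)Z<(1-3\delta)Z .$$
By Lemma 3, no such path exists in the No case. The algorithm would therefore solve the problem of Proposition 1. □

**Theorem 2** Fix $\lambda>1$ and $\varepsilon\in(0,\lambda-1)$. Each of the four models is NP-hard to approximate within a factor $\lambda-\varepsilon$, even for instances on the real line with detour at most $\lambda$.

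*Proof.* By decreasing $\lambda$ and $\varepsilon$ by the same small amount, we may assume that $\lambda$ is rational. Take $N=s$ and $D=(1+\delta)Z/(\lambda-1)$. Then Eq. (2) gives $L\le\lambda D$. The ratio between the bounds of Lemmas 3 and 2 is
$$\frac{D+(1-3\delta)Z}{D+2\delta Z}=\frac{1+\delta+(1-3\delta)(\lambda-1)}{1+\delta+2\delta(\lambda-1)} .$$
This tends to $\lambda$ as $\delta\to0$, so it exceeds $\lambda-\varepsilon$ for a sufficiently large constant $s$. Proposition 1 completes the proof. □

**Remark.** Coinciding points are not essential. Give the vertices distinct second coordinates in $[0,\eta]$, increasing along the route from $0$ to $\eta$, and use rectilinear distances. Both $L$ and $D$ increase by $\eta$, and each alternating path gains weight between $0$ and $2n\eta$. For a polynomially small $\eta$, both proofs go through. Hence both theorems also hold for distinct points in the rectilinear plane, with a route that never meets itself.

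## 4. Approximation Algorithm for Routes of Bounded Detour

We show how to find a path whose weight exceeds the optimum by little more than $L-D$. By Lemma 1, it suffices to treat the NW-ALSDP.

A *flight* is a triple $f=(r_i,c,r_j)$ with $i<j$ and $c\in C$. It *launches* at $r_i$, *lands* at $r_j$, and has *span* $\{i,\dots,j-1\}$. Put
$$w(f)=w(r_ic)+w(cr_j),\qquad t(f)=\sum_{i\le\ell<j}w(r_\ell r_{\ell+1}),$$
and extend $w$ and $t$ to sets of flights by summation. The triangle inequality gives
$$w(f)\le2\min\{w(r_ic),w(cr_j)\}+t(f). \tag{3}$$

A set $Q$ of flights *serves* $C'\subseteq C$ if it consists of exactly one flight for each customer of $C'$. Let $\partial Q(r)$ be the number of flights of $Q$ that launch at $r$, minus the number that land at $r$. Then $\sum_{i\le\ell}\partial Q(r_i)$ counts the flights whose span contains $\ell$. Let $b_0$ be the function on $R$ with $b_0(r_1)=1$, $b_0(r_m)=-1$, and value $0$ elsewhere.

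**Observation 1** A set $Q$ is the set of flights of a feasible NW-ALSDP path if and only if it serves $C$ and $\partial Q=b_0$.

Indeed, $\partial Q=b_0$ says that the spans partition $\{1,\dots,m-1\}$. The next lemma extends the matching argument of [11, Theorem 5] to several pieces of the route.

**Lemma 4** There is a polynomial-time procedure $\mathrm{Fill}(C',b)$, for $C'\subseteq C$ and $b:R\to\mathbb Z$, that either fails or returns a set $Q$ serving $C'$ with $\partial Q=b$. Suppose that some set $Q^*$ of flights with disjoint spans serves $C'$ and has $\partial Q^*=b$. Then the procedure succeeds, and
$$w(Q)\le w(Q^*)+t(Q^*).$$

*Proof.* Fail unless all prefix sums $\sum_{i\le\ell}b(r_i)$ lie in $\{0,1\}$ and the last one is $0$. Let $Y$ be the set of indices $\ell$ with prefix sum $1$, and divide $Y$ into maximal runs of consecutive indices. We have $\partial Q=b$ exactly when the spans of $Q$ partition $Y$. All such sets $Q$ have the same value $t(Q)$.

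Compute an injection $\pi:C'\to Y$ that minimizes $\sum_c w(r_{\pi(c)}c)$, subject to its image containing the first index of every run. This is an assignment problem, and we fail if it is infeasible. Cut the runs into intervals that start at the indices $\pi(c)$, and give $c$ the flight whose span starts at $\pi(c)$. This is the first candidate for $Q$.

The second candidate is symmetric. Minimize $\sum_c w(c\,r_{\pi(c)+1})$ subject to the image containing the last index of every run, and let the span of $c$ end at $\pi(c)$. Return the lighter candidate.

Write $w(Q^*)=w_1+w_2$, where $w_1$ sums the first edges of the flights and $w_2$ the second edges. The first and the last indices of the spans of $Q^*$ give feasible injections for the two problems, with values $w_1$ and $w_2$. By Eq. (3), the candidates weigh at most $2w_1+t(Q^*)$ and $2w_2+t(Q^*)$. The smaller of these is at most $w(Q^*)+t(Q^*)$. □

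Let $M=m+n$ and $x(v)=w(r_1v)$. Number $R\cup C$ as $v_1=r_1,v_2,\dots,v_M$ in nondecreasing order of $x$. For $0\le k\le M$, a flight *crosses cut $k$* if at least one of its three vertices lies in $\{v_1,\dots,v_k\}$ and at least one does not. The cuts crossed by a flight are consecutive, and no flight crosses cut $0$ or cut $M$.

**Procedure Sweep**

**Input:** An NW-ALSDP instance and an integer $K\ge1$.

**Output:** A feasible path.

1. Create a node $(k,S)$ for every cut $k$ and every set $S$ of at most $K$ flights, each of which crosses $k$.
2. For every two nodes $(k,S)$ and $(k',S')$ with $k<k'$, let $W=\{v_{k+1},\dots,v_{k'}\}$, and check the following conditions.
   - (a) Every flight of $S$ that crosses $k'$ is in $S'$, and every flight of $S'$ that crosses $k$ is in $S$.
   - (b) Every customer in $W$ occurs in at most one flight of $S\cup S'$.
   - (c) $\mathrm{Fill}(C',b)$ returns a set $Q$. Here $C'$ consists of the customers in $W$ that occur in no flight of $S\cup S'$, and $b$ equals $b_0-\partial(S\cup S')$ on $R\cap W$ and $0$ elsewhere.

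   If all three hold, add an arc from $(k,S)$ to $(k',S')$ of length $w(S'\setminus S)+w(Q)$.
3. Find a shortest directed path from $(0,\emptyset)$ to $(M,\emptyset)$. Return the union of the sets $S$ of its nodes and the sets $Q$ of its arcs.

**Lemma 5** For every directed path from $(0,\emptyset)$ to $(M,\emptyset)$, the union in Step 3 is a feasible solution whose weight equals the length of the directed path.

*Proof.* Let the nodes be $(k_a,S_a)$ for $a=0,1,\dots$, and let $W_a$ and $Q_a$ belong to the arc entering $(k_a,S_a)$. Put $G=\bigcup_aS_a$.

The cuts crossed by a flight are consecutive. So by (a), a flight of $G$ belongs to $S_a$ if and only if it crosses $k_a$. In particular, it lies in $S_a\setminus S_{a-1}$ for exactly one $a$. A flight of $G$ with a vertex in $W_a$ also has a vertex outside $W_a$. It therefore crosses $k_{a-1}$ or $k_a$, and lies in $S_{a-1}\cup S_a$.

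By (b) and (c), each customer in $W_a$ is thus served exactly once, by $G$ or by $Q_a$. For $r\in R\cap W_a$, we have $\partial G(r)+\partial Q_a(r)=b_0(r)$, and $\partial Q_{a'}(r)=0$ for all $a'\ne a$. Observation 1 gives feasibility, and the arc lengths count every flight once. □

**Theorem 3** For every fixed integer $K\ge1$ and each of the four models, there is a polynomial-time algorithm that, given a metric instance, finds a feasible path $P$ with
$$w(P)\le(1+1/K)\,\mathrm{OPT}+L-D .$$

*Proof.* Procedure Sweep creates at most $(M+1)(nm^2+1)^K$ nodes, so it runs in polynomial time.

Let $P^*$ be the set of flights of an optimal path. Call a cut *light* if at most $K$ flights of $P^*$ cross it, and *heavy* otherwise. Let $G^*$ be the set of flights of $P^*$ that cross some light cut. For each light cut $k$, take the node $(k,S)$ in which $S$ consists of all flights of $P^*$ crossing $k$.

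The nodes of two consecutive light cuts satisfy (a) and (b). Let $Q^*$ be the set of flights of $P^*$ with all three vertices in the corresponding set $W$. Every other flight of $P^*$ with a vertex in $W$ is in $S\cup S'$. Hence $Q^*$ serves $C'$ and $\partial Q^*=b$. By Lemma 4, the arc exists and $w(Q)\le w(Q^*)+t(Q^*)$.

These sets $Q^*$ partition $P^*\setminus G^*$, and $t(P^*)=L$. Therefore the output satisfies
$$w(P)\le \mathrm{OPT}+L-t(G^*). \tag{4}$$

It remains to bound $t(G^*)$ from below. For $1\le k<M$, let $g_k=x(v_{k+1})-x(v_k)$. The sum of $g_k$ over the cuts crossed by a flight $f$ is the difference of $x$ at two of its vertices, which is at most $w(f)$. Summing over $P^*$ gives
$$\sum_{k\text{ heavy}}g_k\le \mathrm{OPT}/K. \tag{5}$$

Let $r_m=v_{k^*}$, so that $\sum_{1\le k<k^*}g_k=D$. For each $1\le k<k^*$, some flight of $P^*$ launches in $\{v_1,\dots,v_k\}$ and lands outside this set. If $k$ is light, this flight is in $G^*$, and we charge $g_k$ to it. A flight $f=(r_i,c,r_j)$ receives a total charge of at most $|x(r_j)-x(r_i)|\le t(f)$. By Eq. (5), we get $t(G^*)\ge D-\mathrm{OPT}/K$. Substituting this into Eq. (4) proves the claim. □

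If $L\le\lambda D$, then $L-D\le(\lambda-1)\mathrm{OPT}$. Together with Theorem 2, this gives the exact threshold.

**Corollary 1** For fixed $\lambda\ge1$ and $\varepsilon>0$, each of the four models has a polynomial-time $(\lambda+\varepsilon)$-approximation algorithm on metric instances with detour at most $\lambda$. Unless P = NP, no constant ratio smaller than $\lambda$ is attainable in polynomial time.

## 5. Approximation Algorithms for Arbitrary Routes

We now show that the exponent in Theorem 1 is optimal. Both algorithms begin by choosing $k\le n$ *centers* $z_1,\dots,z_k\in C$ by farthest-first traversal [5]. The first center is arbitrary, and each later one is an unchosen customer farthest from the earlier centers.

Assign each customer to a nearest center. Let $n_a$ be the number of customers assigned to $z_a$, and let $\rho$ be the largest distance from a customer to its center. Then
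$$\rho\le \mathrm{OPT}/k. \tag{6}$$
Indeed, $\rho=0$ if $k=n$. Otherwise, one more step of the traversal gives $k+1$ customers at pairwise distance at least $\rho$, and every feasible path visits them all.

### 5.1 The ALSDP and the LSDP

**Theorem 4** On metric instances, the ALSDP and the LSDP have a polynomial-time $(4\sqrt n+4)$-approximation algorithm.

*Proof.* Take $k=\min\{n,\lceil2\sqrt n\rceil\}$. For a customer $c$, let $\varphi(c)$ be a nearest rendezvous point, and put $h(c)=w(c\,\varphi(c))$. Each customer is entered and left once, so $2\sum_ch(c)\le \mathrm{OPT}$.

Form the walk that starts at $r_1$, visits the points $\varphi(z_a)$ in the order of the route, and ends at $r_m$. Any two of $r_1,z_1,\dots,z_k,r_m$ are at distance at most $\mathrm{OPT}$. The walk therefore has length at most
$$(k+1)\mathrm{OPT}+2\sum_ah(z_a)\le(k+2)\mathrm{OPT}.$$

Serve each customer $c$ with center $z_a$ by a round trip from $\varphi(z_a)$. Since
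$$w(c\,\varphi(z_a))\le\rho+h(z_a)\le2\rho+h(c),$$
the round trips cost at most $4n\rho+\mathrm{OPT}$ in total. Shortcutting as in Lemma 1(i) gives an alternating path of weight at most $(k+3)\mathrm{OPT}+4n\rho$.

Finally, $k\le2\sqrt n+1$. Also, either $\rho=0$, or $k\ge2\sqrt n$ and Eq. (6) gives $4n\rho\le2\sqrt n\,\mathrm{OPT}$. □

### 5.2 The No-wait Problem Models

Without waiting, every customer needs its own launch point, so one visit per center is no longer enough. We instead mix paths fractionally and round the mixture with few changes of path.

Let $\Delta$ be the largest distance from $r_1$ to a vertex of a fixed optimal alternating path, so that $\Delta\le \mathrm{OPT}$. Put $R_\Delta=\{r\in R\mid w(r_1r)\le\Delta\}$. Then $r_m\in R_\Delta$ and $|R_\Delta|\ge n+1$. We run the procedure below for each of the at most $m+n$ candidate values of $\Delta$ that have these two properties, and keep the best result. We analyze the correct value.

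A *pattern* $\Pi$ is a set of $n$ flights that form a chain from $r_1$ to $r_m$, with rendezvous points in $R_\Delta$ and with centers as their customers. A center may occur repeatedly. For a set $Q$ of such flights, let $n_a(Q)$ be the number that visit $z_a$. For $J\subseteq R_\Delta$, let $\Pi[J]$ be the set of flights of $\Pi$ that launch in $J$.

Given a list of patterns, a family $\mathcal J$ of disjoint subsets of $R_\Delta$, and a set $F$ of flights, define the linear program $\mathrm{LP}(\mathcal J,F)$:
$$
\begin{aligned}
\text{minimize}\quad&\sum_{J,\Pi}\beta_{J,\Pi}\,w(\Pi[J])\\
\text{subject to}\quad&\sum_\Pi\beta_{J,\Pi}=1&&(J\in\mathcal J),\\
&\sum_{J,\Pi}\beta_{J,\Pi}\,n_a(\Pi[J])=n_a-n_a(F)&&(a=1,\dots,k),\\
&\beta\ge0 .
\end{aligned}
$$
A basic solution has at most $|\mathcal J|+k$ positive variables. Every $J$ has at least one, so at most $k$ sets $J$ have more than one.

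**Procedure Split**

**Input:** An NW-ALSDP instance, the centers, and $\Delta$.

**Output:** A feasible path.

1. Find a convex combination of patterns with minimum mean weight, subject to the mean of $n_a(\Pi)$ being $n_a$ for every $a$.
2. Compute a basic optimal solution of $\mathrm{LP}(\{R_\Delta\},\emptyset)$ over these patterns, and keep only the at most $k+1$ patterns that it uses. Let $X$ be the set of their launch points, ordered by $\prec$. Set $\mathcal J:=\{X\}$, $F:=\emptyset$ and $\theta:=\lceil\log_2|X|\rceil$.
3. Repeat the following $\theta+1$ times, or until $\mathcal J$ is empty.
   - (a) Compute a basic optimal solution $\beta$ of $\mathrm{LP}(\mathcal J,F)$.
   - (b) Whenever $\beta_{J,\Pi}=1$, *close* $J$: remove it from $\mathcal J$ and add $\Pi[J]$ to $F$.
   - (c) Replace each remaining $J$ with $|J|\ge2$ by its first $\lceil|J|/2\rceil$ points and its last $\lfloor|J|/2\rfloor$ points.
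4. Choose a set $U\subseteq R_\Delta\setminus\{r_m\}$ of $n$ points that contains $r_1$ and all launch points of $F$.
5. Assign the customers bijectively to $U$, so that the launch point of each flight of $F$ through $z_a$ receives a customer with center $z_a$.
6. Return the path that visits $U$ in order, serves the assigned customer after each point, and ends at $r_m$.

**Lemma 6** Procedure Split is well defined and runs in polynomial time. At most $1+k\theta$ sets are closed, and after Step 3,
$$w(F)\le \mathrm{OPT}+2n\rho,\qquad |F|\ge n-k .$$

*Proof.* Consider the acyclic multigraph on $R_\Delta\times\{0,\dots,n\}$ that has an arc from $(r,\ell-1)$ to $(r',\ell)$ for each $r\prec r'$, each $\ell$, and each center. Patterns are its paths from $(r_1,0)$ to $(r_m,n)$. Step 1 is therefore a minimum cost unit flow problem with $k$ linear side constraints. We solve it by linear programming and decompose the flow into polynomially many paths.

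Replacing every customer of the optimal path by its center gives a pattern with the required counts and weight at most $\mathrm{OPT}+2n\rho$. So the following invariant holds at the start of Step 3: $\mathrm{LP}(\mathcal J,F)$ is feasible, and its value plus $w(F)$ is at most $\mathrm{OPT}+2n\rho$. Closing a set preserves the invariant. Splitting preserves it too, since both halves can inherit the coefficients of their parent. The invariant implies the bound on $w(F)$, and also $n_a(F)\le n_a$ for all $a$.

Each iteration splits at most $k$ sets. After $\theta$ iterations, all sets in $\mathcal J$ are singletons. So there are at most $k\theta$ splits, and at most $1+k\theta$ closed sets. At the end, $\mathcal J$ consists of at most $k$ singletons. Summing the constraints over $a$ gives
$$n-|F|=\sum_{J\in\mathcal J}\sum_\Pi\beta_{J,\Pi}\,|\Pi[J]|\le k. \tag{7}$$

The flights of $F$ have distinct launch points, and $|F|\le n$. Every pattern launches at $r_1$. Hence, if no flight of $F$ launches at $r_1$, then $\{r_1\}\in\mathcal J$. This set contributes $1$ to the sum in Eq. (7), so $|F|\le n-1$. Since $|R_\Delta|\ge n+1$, Step 4 is possible in either case. Step 5 is possible because $n_a(F)\le n_a$. □

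**Theorem 5** On metric instances, the NW-ALSDP and the NW-LSDP have a polynomial-time $O(\sqrt{n\log n})$-approximation algorithm.

*Proof.* Let $P$ be the output of Procedure Split. Call a flight of $P$ *intact* if it has the same launch and landing points as a flight of $F$. It then weighs at most $2\rho$ more than that flight.

We count the flights that are not intact. Call a point of $U$ *added* if it is not a launch point of $F$. There are at most $k$ added points, so at most $2k$ flights of $P$ launch or land at one.

The closed sets are disjoint intervals of $X$. Suppose that $J$ was closed with pattern $\Pi$, and that $f$ is a flight of $\Pi[J]$ other than the last. Then $f$ lands at the launch point of the next flight of $\Pi[J]$, which is the next launch point of $F$. So the flight of $P$ with the same launch point as $f$ is intact, unless it lands at an added point. By Lemma 6, at most $2k+1+k\theta$ flights of $P$ are therefore not intact.

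All vertices of $P$ are within distance $\Delta$ of $r_1$, so each flight weighs at most $4\Delta\le4\,\mathrm{OPT}$. Lemma 6 and Eq. (6) give
$$w(P)\le w(F)+2n\rho+4\bigl(1+k(\theta+2)\bigr)\mathrm{OPT}\le\Bigl(5+\frac{4n}{k}+4k(\theta+2)\Bigr)\mathrm{OPT}.$$
Since $|X|\le(k+1)n$, we have $\theta=O(\log 2n)$. The choice $k=\lceil\sqrt{n/\log_2(2n)}\,\rceil$ gives the stated ratio. By Lemma 1(i), the same bound holds for the NW-LSDP. □

## 6. Conclusion

We have determined how far the approximation results of Othman et al. [11] extend to metric instances whose route is not a line. Assuming P ≠ NP, the approximability threshold of all four models is exactly $\lambda$ for routes of detour at most a constant $\lambda$. For unrestricted routes, the optimal exponent of $n$ in the ratio is $1/2$. Both lower bounds hold on a single street.

It remains open whether the factor $\sqrt{\log n}$ in the no-wait algorithm can be removed. It would also be interesting to know whether, for $\lambda>1$, ratio $\lambda+\varepsilon$ can be reached in polynomial time with an exponent independent of $\varepsilon$.
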